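# Sorting with Predictions in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Coester showed that $n$ items can be sorted with $O(\sum_i\log(\eta_i+2))$ exact comparisons, given either predicted positions or an unreliable ("dirty") comparator, where $\eta_i$ is the prediction error of item $i$. We ask how much of this guarantee survives when exact comparisons are issued in parallel rounds. We allow randomization and count the expected number of exact comparisons; all other computation is free.

For every fixed $c>0$, even the much weaker bound $O(n+\sum_i\eta_i^c)$ requires $\alpha(n)-O(1)$ rounds, where $\alpha$ is the inverse Ackermann function, and $\alpha(n)+O(1)$ rounds suffice. For every fixed number $r\ge2$ of rounds and every $c\ge1/r$, we determine up to a constant factor what must replace the additive term $n$ for predicted positions with displacement error. We do the same for dirty comparisons, except at $c=1/(r-1)$. The two settings turn out to differ: for three rounds and $c=2/3$, the term is $\Theta(n\log\log n)$ with predicted positions and $\Theta(n\log^*n)$ with dirty comparisons.

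## 1 Introduction

Predictions help most in sorting when exact comparisons are expensive. A motivating example of Bai and Coester (2023) is a comparison that requires a laboratory experiment. Their algorithms need no information about the quality of the prediction, and their cost grows smoothly with the error of each item. However, they insert items one after another. Experiments are often run in batches, and the waiting time is then the number of batches. This paper determines how far element-wise guarantees can be strengthened in this direction.

Without predictions, sorting in a fixed number $r$ of rounds takes $\Theta(n^{1+1/r})$ expected comparisons. If a bound $\eta\ge1$ on all errors is promised, sorting overlapping blocks reduces this to $O(n\eta^{1/r})$. One might therefore expect an $r$-round algorithm that needs no promise and uses $O(n+\sum_i\eta_i^{1/r})$ comparisons.

No such algorithm exists, even if the exponent $1/r$ is replaced by an arbitrarily large constant. The algorithm has to discover the scale of each item's error, and it can spend many comparisons on an item only after learning that this error is large. We determine the price of this discovery.

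### 1.1 Preliminaries

The items $a_1,\dots,a_n$ are distinct, and $p(i)$ is the rank of $a_i$. We often identify an item with its index. An *inversion* is a pair $i<j$ with $a_i>a_j$, and its *length* is $j-i$. Logarithms are binary, and $f^{(q)}$ is the $q$-fold iterate of $f$.

**Predictions.** We use the two settings of Bai and Coester.

- A *positional prediction* is any map $\hat p\colon[n]\to[n]$. The error of item $i$ is its displacement $\eta_i=|\hat p(i)-p(i)|$.
- A *dirty comparator* is a tournament on the items, not necessarily transitive. The error $\eta_i$ is the number of wrongly oriented pairs containing $i$.

For positional predictions they also consider the *one-sided error* $\min\{\eta_i^l,\eta_i^r\}$. We need it only for $\hat p(i)=i$, where $\eta^l_i$ and $\eta^r_i$ count the inversions of $i$ with earlier and later items.

**Rounds.** In each round, the algorithm chooses a set of exact comparisons based on the prediction, its random bits and earlier answers. Dirty comparisons and computation are free. Unless stated otherwise, an $r$-round algorithm always outputs the correct order after at most $r$ rounds. A pair is *resolved* once its order follows from the answers by transitivity.

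An algorithm has *exponent* $c$ and *overhead* $K=K(n)\ge1$ if, for some constant $C$, its expected number of comparisons on every input is at most
$$Kn+C\sum_i\eta_i^c .$$
Thus $K$ measures consistency and $c$ measures smoothness. The *optimal overhead is* $\Theta(f)$ if $K=O(f)$ is achievable for some $C$, and $K=\Omega(f)$ is necessary for every $C$. Hidden constants may depend on $c$, on $C$, and on $r$ when $r$ is fixed.

**Ackermann functions.** Let $A_1(x)=2^x$ and $A_{j+1}(x)=A_j^{(x)}(1)$. Define
$$\lambda_j(n)=\min\{x:A_j(x)\ge n\},\qquad \alpha(n)=\min\{j\ge2:A_j(3)\ge n\}.$$
So $\lambda_1=\lceil\log\rceil$ and $\lambda_2=\log^*$. We use the elementary facts $A_j(x)\ge2^x$, $A_j(3)\ge2^j$ and $A_{j+1}(3)=A_j(4)$.

### 1.2 Main Results

Our first theorem determines the number of rounds needed for constant overhead.

**Theorem 1.1.** *Fix $c>0$. In both settings, sorting with $O(n+\sum_i\eta_i^c)$ expected comparisons requires at least $\alpha(n)-1$ rounds for large $n$, and is possible in $\alpha(n)+\lceil1/c\rceil$ rounds. The lower bound also holds for the one-sided error, and for algorithms that are correct only with probability $1/2$ on each input.*

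For example, take $c=1$ and let the dirty comparator be the input order. Then sorting with $O(n+\#\text{inversions})$ expected comparisons takes between $\alpha(n)-1$ and $\alpha(n)+1$ rounds.

The next two theorems treat a fixed number of rounds.

**Theorem 1.2.** *Fix $r\ge2$ and $c\ge1/r$, and let $k=r-\lceil1/c\rceil$. With positional predictions, the optimal overhead of $r$-round algorithms with exponent $c$ is*
$$\begin{cases}\Theta(n^{1-(r-1)c})&\text{if }k=0,\\ \Theta(\log n)&\text{if }k=1\text{ and }c=1/(r-1),\\ \Theta(\log\log n)&\text{if }k=1\text{ and }c>1/(r-1),\\ \Theta(\lambda_k(n))&\text{if }k\ge2.\end{cases}$$

**Theorem 1.3.** *Fix $r\ge2$ and $c\ge1/r$ with $c\ne1/(r-1)$. With dirty comparisons, the optimal overhead of $r$-round algorithms with exponent $c$ is*
$$\begin{cases}\Theta(n^{1-(r-1)c})&\text{if }c<1/(r-1),\\ \Theta(\log\log n)&\text{if }c>1/(r-1)\text{ and }r=2,\\ \Theta(\lambda_{r-1}(n))&\text{if }c>1/(r-1)\text{ and }r\ge3.\end{cases}$$

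For four rounds, the optimal overheads are as follows.

| Exponent $c$ | $[\frac14,\frac13)$ | $\frac13$ | $(\frac13,\frac12)$ | $[\frac12,1)$ | $[1,\infty)$ |
|---|---|---|---|---|---|
| Positional | $n^{1-3c}$ | $\log n$ | $\log\log n$ | $\log^*n$ | $\lambda_3(n)$ |
| Dirty | $n^{1-3c}$ | open | $\lambda_3(n)$ | $\lambda_3(n)$ | $\lambda_3(n)$ |

### 1.3 Related Works

**Sorting with Predictions.** Bai and Coester (2023) proved that their bounds are optimal when adaptivity is unrestricted. Benomar and Coester (2024) extended the approach to priority queues and recovered the bounds for displacement and dirty errors. Both works give sequential algorithms. We know of no earlier round–comparison trade-off for element-wise errors.

**Sorting in Rounds.** The parallel comparison model is due to Valiant (1975). For fixed $r$, Alon, Azar and Vishkin (1986) sort with $O(n^{1+1/r})$ expected comparisons. Alon and Azar (1988) and Boppana (1989) proved matching lower bounds. Braverman, Mao and Peres (2019) study the related top-$k$ problem. Our Lemma 2.5 is a weighted version of the random-pivot method of Alon, Azar and Vishkin, and Lemma 4.3 adapts Boppana's counting argument.

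**Adaptive Sorting.** Parallel algorithms for presorted inputs were given by Altman and Igarashi (1989) and by Levcopoulos and Petersson (1996), among others. They concern parallel running time, whereas we count only rounds of comparisons.

**Inverse Ackermann Bounds.** Finding the scale of one error is a batched form of unbounded search (Bentley and Yao, 1976). In the sequential version, Ackermann's function appears in lower-order terms (Reingold and Shen, 1991). The hierarchy $\lambda_k$ is familiar from bounded-depth superconcentrators (Dolev et al., 1983) and range queries (Alon and Schieber, 1987). We borrow from that literature the idea of repeatedly passing to a range of scales that receives few resources.

## 2 Sorting with Positional Predictions

The algorithm first certifies, for each item, a window outside of which the predicted order can be trusted. It then sorts within all windows simultaneously.

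### 2.1 Algorithm

Relabel the items so that $\hat p(1)\le\dots\le\hat p(n)$. Extend the array in both directions by sentinels that take part in no inversion. Comparisons with sentinels are free.

**Hubs and tests.** Let $N=\lceil\log n\rceil$, and choose a shift $z$ uniformly modulo $2^N$. For $0\le\ell\le N$, the *hubs of level* $\ell$ are the indices congruent to $z$ modulo $2^\ell$. Two consecutive such hubs form a *link* of level $\ell$. The first round compares all links, using at most $2n$ comparisons. A level-$\ell$ link is *near* $i$ if both of its ends are within distance $2^{\ell+3}$ of $i$.

Let $L_\ell(i)$ be the last level-$\ell$ hub that is at most $i-2^\ell$, and $R_\ell(i)$ the first that is at least $i+2^\ell$. To *test* level $\ell$, item $i$ is compared with these two hubs. We say that:

- $i$ *passes* level $\ell$ if $a_{L_\ell(i)}<a_i<a_{R_\ell(i)}$;
- $i$ is *hit* at level $\ell$ if it does not pass, or some level-$\ell$ link near $i$ is inverted;
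- level $\ell$ is *safe* for $i$ if $i$ passes it and no link of level at least $\ell$ near $i$ is inverted.

A test, together with the links, reveals all three properties. Level $N$ is always safe and counts as tested. If $\ell$ is unsafe and $\ell+1$ is safe, then $i$ is hit at level $\ell$. Let $e_i$ be the largest unsafe level for $i$, or $0$ if there is none.

**Search$(k)$.** Define sets of levels as follows. Let $\Lambda_1$ contain all nonnegative integers. Let $\Lambda_2=\{t_0,t_1,\dots\}$, where $t_0=0$ and $t_{x+1}=t_x+\lceil2^{\sqrt{t_x}}\rceil$. For $j\ge3$, let $\Lambda_j=\{A_j(x):x\ge0\}$.

Each item starts with $\mathrm{lo}=-1$ and $\mathrm{hi}=N$. For $j=k,\dots,1$, as long as $\mathrm{hi}>\mathrm{lo}+1$, it spends one round on the following step.

1. Test level $\mathrm{lo}+1$ and every level of $\Lambda_j$ strictly between $\mathrm{lo}$ and $\mathrm{hi}$.
2. Among the levels tested by this search, let $\mathrm{hi}$ be the lowest safe one, and let $\mathrm{lo}$ be the highest one below $\mathrm{hi}$ (or $-1$ if there is none).

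The output $h_i$ is the final value of $\mathrm{hi}$.

**Finish$(s)$.** Every item has an independent priority $\pi_i$, uniform in $[0,1]$. Write $\pi_{ij}=\min\{\pi_i,\pi_j\}$. Given a set $X$ of items with weights $w_i\ge1$, call a pair in $X$ *due at time* $t$ if
$$\pi_{ij}\le\max\{w_i,w_j\}^{-(1-t/s)}.$$
In round $t=1,\dots,s$, compare all unresolved pairs that are due at time $t$. Every pair is due at time $s$, so this sorts $X$.

### 2.2 Complexity Analysis

**Lemma 2.1.** *Suppose that $i$ and $j$ have tested safe levels $h_i$ and $h_j$. If $|i-j|\ge2^{\max\{h_i,h_j\}+2}$, then the pair is resolved.*

*Proof.* Let $i<j$, and choose $\ell$ with $2^{\ell+2}\le j-i<2^{\ell+3}$. For $h_i\le t<\ell$, we have $R_t(i)<R_{t+1}(i)<i+2^{t+2}$. These two hubs are joined by level-$t$ links near $i$, none of which is inverted. Hence the answers imply $a_i<a_{R_\ell(i)}$. Symmetrically, they imply $a_{L_\ell(j)}<a_j$. Finally, $R_\ell(i)<L_\ell(j)$, and these hubs are joined by level-$\ell$ links near $i$. ∎

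Call a set an $\ell$-*cover* if it contains an end of every inversion of length at least $2^\ell$.

**Lemma 2.2.** *There is an $\ell$-cover of size at most $3\,|\{i:\eta_i\ge2^{\ell-3}\}|$.*

*Proof.* Put $t=2^{\ell-3}$. Call $i$ *heavy* if $\eta_i\ge t$, and *light* otherwise. Take all heavy items, and all $i$ for which at least half of $i+1,\dots,i+2^\ell$ are heavy. Double counting gives the size bound.

Let $i<j$ be light and inverted, with $j-i\ge2^\ell$. Then $\hat p(j)<\hat p(i)+2t$. So all light items in $[i,j]$ have ranks in $(\hat p(i)-t,\hat p(i)+3t)$. Fewer than $4t=2^{\ell-1}$ of them differ from $i$, and therefore $i$ was taken. ∎

**Lemma 2.3.** $\mathbb E\sum_i2^{ce_i}=O(n+\sum_i\eta_i^c)$.

*Proof.* Let $S$ be an $\ell$-cover that does not depend on the shift. If $i$ is hit at level $\ell$, then $S$ contains $i$ or a level-$\ell$ hub within distance $2^{\ell+3}$ of $i$. Thus
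$$\Pr[i\text{ is hit at level }\ell]\le\mathbf 1[i\in S]+2^{-\ell}\,\bigl|S\cap[i-2^{\ell+3},i+2^{\ell+3}]\bigr|.\tag{2.1}$$
The sum of the right-hand side over $i$ is at most $18|S|$. An item with $e_i=\ell\ge1$ is hit at level $\ell$. By Lemma 2.2,
$$\mathbb E\sum_i2^{ce_i}\le n+54\sum_i\ \sum_{\ell\ge1:\ 2^\ell\le8\eta_i}2^{c\ell}=O\Bigl(n+\sum_i\eta_i^c\Bigr).\qquad∎$$

**Lemma 2.4.** *Search$(k)$ returns a safe level $h_i$ such that $h_i=0$ or $h_i-1$ is unsafe. In particular, $h_i\le e_i+1$. Item $i$ makes $O(\lambda_k(n)+2^{\sqrt{e_i}})$ tests, with a constant independent of $k$. If $k\ge2$, then $\mathrm{hi}\le e_i+\lceil2^{\sqrt{e_i}}\rceil$ after $k-1$ rounds.*

*Proof.* Throughout, $\mathrm{hi}$ is safe, and $\mathrm{lo}$ is unsafe or $-1$. The step $j=1$ ensures $\mathrm{hi}=\mathrm{lo}+1$.

For $j\ge2$, the set $\Lambda_j$ has $O(y+1)$ elements up to $A_j(y)$. For $j=2$ this holds because $t_{x+2}\ge2^{t_x}$ once $t_x\ge256$. So the first round makes $O(1+\lambda_k(n))$ tests, and this is also true for $k=1$.

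After the step for $j+1$, no element of $\Lambda_{j+1}$ lies strictly between $\mathrm{lo}\le e_i$ and $\mathrm{hi}$. If $j\ge2$, this gives $\mathrm{hi}\le A_j(e_i)$, and the next step makes $O(e_i+1)$ tests. If $j=1$, it gives the stated bound on $\mathrm{hi}$, and the next step makes $O(2^{\sqrt{e_i}})$ tests.

Every step ends the search or increases $\mathrm{lo}$, so at most $e_i+2$ steps are executed. The claim follows from $(e+2)^2=O(2^{\sqrt e})$. ∎

**Lemma 2.5.** *Let $X$ and the weights be independent of the priorities. Suppose that before Finish$(s)$ starts, one of the following always holds:*

*(a) every pair in $X$ with $|i-j|\ge\max\{w_i,w_j\}$ is resolved;*

*(b) every pair in $X$ that is due at time $0$ is resolved.*

*Then, given $X$ and the weights, item $i$ is compared with at most $4s\,w_i^{1/s}$ items of weight at most $w_i$ in expectation.*

*Proof.* Let $q_t=w_i^{-(1-t/s)}$, and consider only items of $X$ of weight at most $w_i$. Under (a), round 1 has fewer than $2w_i$ candidates, each due with probability at most $2q_1$. This contributes at most $4w_i^{1/s}$.

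In every other case, all pairs due at time $t-1$ are resolved before round $t$. Suppose that $d$ of the considered items lie strictly between $i$ and $j$ in the true order. If one of them has priority at most $q_{t-1}$, then it is resolved with both $i$ and $j$, and so $\{i,j\}$ is resolved. Hence round $t$ compares $i$ and $j$ with probability at most $2q_t(1-q_{t-1})^d$. Summing over $d$ and both sides of $i$ gives $4q_t/q_{t-1}=4w_i^{1/s}$. ∎

*Proof of the upper bounds in Theorems 1.1 and 1.2.* Let $s=\lceil1/c\rceil$ and $k\ge1$. Run Search$(k)$, and then Finish$(s)$ on all items with $w_i=2^{h_i+2}$. Lemma 2.1 gives condition (a). By Lemmas 2.3–2.5, the expected cost is
$$O\Bigl(n\lambda_k(n)+\sum_i\eta_i^c\Bigr).$$
This proves the second and fourth cases of Theorem 1.2. With $k=\alpha(n)$, it proves the positional upper bound of Theorem 1.1.

In the third case, $sc>1$. Replace the search by one round that tests the $O(\log\log n)$ levels $\lfloor(sc)^x\rfloor<N$, for $x=0,1,\dots$. The lowest safe tested level satisfies $h_i\le sc(e_i+1)$. So $w_i^{1/s}=O(2^{ce_i})$ still holds.

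In the first case, put $\beta=(r-1)c<1$. In round 1, run Search$(1)$ and also compare all pairs with $\pi_{ij}\le|i-j|^{-\beta}$. This costs $O(n^{2-\beta})$ in expectation. By Lemma 2.1, condition (b) now holds for the weights $w_i=2^{\beta(h_i+2)}$. Finish$(r-1)$ then costs $O(\sum_i2^{ce_i})$.

Finally, a dirty comparator yields a positional prediction: let $\hat p(i)$ be one plus the number of items it declares smaller than $a_i$. The displacement of each item is at most its dirty error. So all these upper bounds also hold for dirty comparisons. ∎

## 3 Sorting with Dirty Comparisons

Section 2 gives the upper bounds of Theorem 1.3 unless $r\ge3$ and $1/(r-1)<c<1$. For this case, put
$$\beta=\frac1{r-1},\qquad b=\frac4{c-\beta}>4,\qquad U=n+\sum_i\eta_i^c.$$

In the dirty setting, a misplaced item also raises the errors of the items that it passes. Where many items are misplaced at one scale, sampling detects this in round 1, and the errors of their neighbours pay for using pivots from round 2 onwards. The remaining misplaced items are rare enough to be settled in the last round.

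### 3.1 Algorithm

Choose a linear order minimizing $\sum_i\delta_i^c$, where $\delta_i$ counts its disagreements with the dirty comparator at item $i$. Relabel the items in this order and set $\hat p(i)=i$. Let $\nu_i$ be the number of inversions containing $i$. Since $\nu_i\le\delta_i+\eta_i$, and the true order was a candidate, $\sum_i\nu_i^c\le2U$. Also $|p(i)-i|\le\nu_i$, so Lemma 2.3 gives $\mathbb E\sum_i2^{ce_i}=O(U)$.

For $3\le\ell<N$, partition $[n]$ into *blocks* of length $2^\ell$, the last possibly shorter. For a level-$\ell$ block $Q$, let $F_Q$ be the number of its items that are hit at level $\ell$.

Run Search$(r-1)$ in rounds $1,\dots,r-1$, and perform the following steps alongside it.

1. *Round 1.* Each item tests each level $3\le\ell<N$ independently with probability $\ell^{-2}$. Let $\hat F_Q$ be $\ell^2$ times the number of sampled hits in $Q$, capped at $2^\ell$. Call $Q$ *dense* if $\hat F_Q\ge\ell^b$.
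2. *Round 2.* For every dense level-$\ell$ block $Q$, each item $i$ within distance $2^{\ell+3}$ of $Q$ tests all levels up to $\ell+1$. It is also compared with every $j$ such that $|i-j|<2^{\ell+3}$ and $\pi_{ij}\le\hat F_Q^\beta/|i-j|$. Let $X$ be the set of items that find a safe level in this step.
3. *Round $r-1$.* Each item $i$, using its current value $\mathrm{hi}$, is compared with every $j$ such that $|i-j|<2^{\mathrm{hi}+2}$ and $\pi_{ij}\le(\mathrm{hi}+1)^{b+2}/|i-j|$.
4. *Rounds $3,\dots,r$.* Run Finish$(r-2)$ on $X$ with the weights defined below.
5. *Round $r$.* Compare all unresolved pairs that are not contained in $X$.

For $i\in X$, let $h_i$ be its lowest safe level, which is known after round 2. For $i\notin X$, let $h_i$ be the output of the search. If $h_i\ge4$, the *home* of $i$ is its block of level $h_i-1$. An item is *dense* if it has a dense home, and *sparse* otherwise. Dense items belong to $X$. Define
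$$W(h)=\max_{0\le t\le h}\frac{2^{t+2}}{(t+1)^{b+2}}=\Theta\Bigl(\frac{2^h}{(h+1)^{b+2}}\Bigr).$$
In step 4, a dense item with home $Q$ has weight $2^{h_i+2}/\hat F_Q^\beta$. A sparse item has weight $W(h_i)$ if $r=3$, and $2^{h_i+2}$ if $r\ge4$.

Steps 4 and 5 together resolve all pairs, so the algorithm is correct.

### 3.2 Complexity Analysis

**Lemma 3.1.** *For each $3\le\ell<N$, the level-$\ell$ blocks satisfy $\sum_Q2^\ell(\mathbb EF_Q)^c=O(U)$.*

*Proof.* The set $S=\{i:|p(i)-i|\ge2^{\ell-1}\}$ is an $\ell$-cover. By (2.1), $\mathbb EF_Q\le2\sum_{Q'}|S\cap Q'|$, where $Q'$ ranges over $Q$ and the eight blocks on either side. Since $x^c$ is subadditive, it suffices to bound $\sum_Q2^\ell|S\cap Q|^c$.

Suppose that $S\cap Q\neq\emptyset$, and cut $Q$ into at most eight intervals of length at most $2^{\ell-3}$. One interval contains at least $|S\cap Q|/16$ members of $S$ displaced in the same direction, say to the right. The $2^{\ell-3}$ indices $j$ following this interval lie in $[n]$.

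If $p(j)\le j+2^{\ell-2}$, then $j$ is inverted with all these members. Otherwise $\nu_j>2^{\ell-2}$. In both cases $\nu_j\ge|S\cap Q|/16$. Each $j$ is used by at most three blocks, so the sum is $O(\sum_j\nu_j^c)$. ∎

*Proof of the upper bound in Theorem 1.3.* By Lemmas 2.3 and 2.4, the search and steps 1 and 3 cost $O(n\lambda_{r-1}(n)+U)$. For step 3 we use $(\mathrm{hi}+1)^{b+3}=O(2^{ce_i})$.

Step 2 costs $O(\ell2^\ell\hat F_Q^\beta)$ per dense block. Such a block has $\hat F_Q^{c-\beta}\ge\ell^4$, and concavity gives $\mathbb E\hat F_Q^c\le(\mathbb EF_Q)^c$. By Lemma 3.1,
$$\mathbb E\sum_{Q\text{ dense}}\ell\,2^\ell\hat F_Q^\beta\le\sum_\ell\ell^{-3}\cdot O(U)=O(U).\tag{3.1}$$

Consider step 4. The set $X$, the levels $h_i$ and the weights do not depend on the priorities. To check condition (b), take a pair in $X$ with $h_j\le h_i$ and $\pi_{ij}\le1/w_i$. By Lemma 2.1, we may assume $|i-j|<2^{h_i+2}$. The pair was then compared in round 2: by step 3 if $i$ is sparse and $r=3$, and by step 2 otherwise.

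Lemma 2.5 therefore charges $O(W(h_i))$ to a sparse item. For a dense item with level-$\ell$ home $Q$, the charge is of order
$$(2^\ell/\hat F_Q^\beta)^{1/(r-2)}=(2^\ell/\hat F_Q)^{1/(r-2)}\hat F_Q^\beta\le2^\ell\hat F_Q^{\beta-1}.$$

Now take a pair compared in step 5, with $h_j\le h_i$. Again $|i-j|<2^{h_i+2}$. If $i$ were dense, both items would belong to $X$, so $i$ is sparse. After step 3, condition (b) holds on the set of all items with weights $W(h_i)$. Step 5 makes a subset of the comparisons that Finish$(1)$ would make with these weights. It therefore charges a further $O(W(h_i))$ to each sparse item.

It remains to sum these charges. Items without a home cost $O(1)$ each. An item with a home is hit at level $h_i-1$, so $Q$ is home to at most $F_Q$ items. There are at most $2n/2^\ell$ blocks of level $\ell$, and we distinguish three kinds.

- Blocks with $F_Q>2\max\{\hat F_Q,\ell^b\}$. Conditioned on the shift, a Chernoff bound shows that this event has probability at most $e^{-\ell^2/4}$. Such a block is charged $O(4^\ell)$, for an expected total of $O(n)$.
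- Other blocks that are not dense. Each is charged $O(\ell^bW(\ell+1))=O(2^\ell/\ell^2)$, for a total of $O(n)$.
- Other dense blocks. Each is charged $O(2^\ell\hat F_Q^\beta)$, which is covered by (3.1). ∎

## 4 Lower Bounds

Throughout this section, $n$ is large and the prediction is the array order, viewed either as $\hat p(i)=i$ or as a dirty comparator. The first round thus has the same distribution on all inputs. It makes at most $Kn$ comparisons in expectation, since the prediction may be perfect. Let $d_t(x)$ be the number of comparisons involving item $x$ in round $t$, and let $d(x)=\sum_td_t(x)$.

Most of our inputs have the following form. Let $m=\lfloor n/2\rfloor$. For $x\in[m]$, position $2x-1$ holds *mover* $x$, with a key $v_x\in[m]$, and position $2x$ holds *marker* $x$, with key $x+\frac12$. Items are ordered by key, with ties broken by position. If $n$ is odd, the last item is the largest. The prediction is perfect when $v_x=x$ for all $x$. Because of the markers, the sorted order determines all keys.

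Write $\oplus$ for cyclic addition on $[m]$. For $0\le u\le m$ and $0<c\le1$,
$$\sum_x|(x\oplus u)-x|^c\le mu^c+um^c\le2mu^c.\tag{4.1}$$

For a constant integer $g\ge2$, define $G_0(a)=a^g$ and $G_{j+1}(a)=G_j^{(a^g)}(a)$. The range $[a,G_j^{(q)}(a))$ splits into $q$ ranges of the form $[a',G_j(a'))$.

**Lemma 4.1.** *Suppose that $q\ge2$ and $G_{k-1}^{(q)}(q)\ge n^{1/3}$. If $k=1$, then $q=\Omega(\log\log n)$. If $k\ge2$, then $\lambda_k(n)\le(2g+2)q+1$.*

*Proof.* The first claim follows from $G_0^{(q)}(q)=q^{g^q}$. For the second, we show by induction on $j\ge1$ that
$$G_j(a)^{2g}\le A_j^{(2)}(a^{2g})\qquad\text{for all }a\ge2.$$
For $j=1$, the double logarithm of the left side is $\log\log a+1+(a^g+1)\log g\le a^{2g}$. If the claim holds for $j$, then iterating it and using $a^{2g}\le A_{j+1}(2ga)$ gives, for every $u\ge1$,
$$G_j^{(u)}(a)^{2g}\le A_j^{(2u)}(a^{2g})\le A_{j+1}(2u+2ga).$$
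For $u=a^g$, the last argument is at most $2a^{2g}\le A_{j+1}(a^{2g})$, which completes the induction. For $u=a=q$, we obtain $n^{1/3}\le A_k((2g+2)q)$. Now use $A_k(x+1)\ge2^{A_k(x)}$. ∎

### 4.1 A Lower Bound for All Error Measures

As before, let $\nu_i$ count the inversions containing $i$. It is an upper bound on the displacement, the dirty error and the one-sided error.

**Lemma 4.2.** *Fix $c$ and $C$. Suppose that an algorithm with $r\ge2$ rounds, on every input, is correct with probability at least $1/2$ and makes at most $Kn+C\sum_i\nu_i^c$ expected comparisons. Then $G_{r-2}^{(q)}(q)\ge n^{1/3}$ for $g=\lceil c\rceil+6$ and some $q=O(K+r)$. The hidden constant does not depend on $r$.*

*Proof.* Draw independent jumps $\xi_x$, with $\Pr[\xi_x=u]=\frac12u^{-c-3}$ for $u\ge1$ and the remaining mass at $0$. Set $v_x=\min\{x+\xi_x,m\}$.

Say that mover $x$ *spans* the $2\xi_x$ positions starting at its own. In every inversion, the left item is a mover that spans both positions. Thus $\nu_i$ is at most four times the largest jump of a mover spanning $i$. Hence
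$$\mathbb E\sum_i\nu_i^c\le\mathbb E\sum_x2\xi_x(4\xi_x)^c=O(n).$$

Choose a mover $x\le m/2$ uniformly. Then $\mathbb E\,d(x)\le B$ for an integer $B=O(K)$. Put $q=8(B+r)$, and suppose that $G_{r-2}^{(q)}(q)<n^{1/3}$. Let $I_u$ be the input obtained by setting $\xi_x=u$. For $u\ge q$, the expectation of $d(x)$ on $I_u$ is at most $2Bu^{c+3}\le u^{g-2}$.

A range $[a,b)$ *survives* $t$ rounds if all inputs $I_u$ with $u\in[a,b)$ give the same answers in these rounds. This is an event over $x$, the other jumps and the random bits.

Suppose that $[a,b)$ survives $t$ rounds. Then round $t+1$ makes the same comparisons on all these inputs. Only the answers involving $x$ depend on $u$, and they are monotone in $u$. So each of them destroys at most one member of any family of disjoint subranges. Among $M$ disjoint subranges, we can therefore choose one whose survival probability for $t+1$ rounds is smaller by at most $\mathbb E\,d_{t+1}(x)/M$, where the expectation is taken on $I_a$.

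We apply this step in every round.

- In round 1, split $[q,G_{r-2}^{(q)}(q))$ into $q$ ranges $[a,G_{r-2}(a))$. This round does not depend on the input, so the loss is at most $B/q\le1/8$.
- In rounds $2,\dots,r-1$, split the current range $[a,G_{j+1}(a))$ into $a^g$ ranges $[a',G_j(a'))$. Each loss is at most $1/q$.
- In round $r$, the current range $[a,a^g)$ contains $a^{g-1}$ disjoint ranges of four integers. The loss is again at most $1/q$.

Thus, with probability at least $3/4$, four inputs with different sorted orders receive the same output. Their average success probability is at most $\frac14+\frac34\cdot\frac14<\frac12$, a contradiction. ∎

*Proof of the lower bound in Theorem 1.1.* Suppose that $K=O(1)$ is achieved in $r=\alpha(n)-2$ rounds. Lemmas 4.1 and 4.2 give, for large $n$,
$$n\le A_{r-1}(O(r))\le A_{r-1}(A_r(3))=A_{r+1}(3).$$
This contradicts the definition of $\alpha(n)$. ∎

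For fixed $r$, the same lemmas give $K=\Omega(\log\log n)$ if $r=2$, and $K=\Omega(\lambda_{r-1}(n))$ if $r\ge3$. This proves the lower bounds in the last two cases of Theorem 1.3. It also proves them in the last two cases of Theorem 1.2 when $c\ge1$.

### 4.2 Exponents up to $1/(r-1)$

**Lemma 4.3.** *Let $V$ be a set of items. Consider a random input in which the relative order of the items outside $V$ is fixed. For every correct deterministic algorithm, the entropy of the sorted order is at most*
$$\sum_t\sum_{x\in V}\mathbb E\log(1+d_t(x)).$$
*A round whose answers are always the same may be omitted from the sum.*

*Proof.* Fix the answers before round $t$. By the chain rule, it suffices to show that the answers in round $t$ are determined by the number of comparisons won by each $x\in V$.

Suppose that two inputs have the same numbers but different answers. Orient the comparisons on which they differ according to the first input. This digraph is acyclic, and every vertex of $V$ has equal in- and out-degree. A maximal directed path therefore has both ends outside $V$. The two inputs order these ends oppositely, a contradiction. ∎

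*Proof of the lower bounds for $c<1/(r-1)$ in Theorems 1.2 and 1.3.* Take a uniformly random order, let $V$ contain all items, and average Lemma 4.3 over the random bits. All errors are at most $n$, so Jensen's inequality gives
$$n/e\le(1+2K)(1+2K+2Cn^c)^{r-1}.$$
If $K\le n^c$, this yields $K=\Omega(n^{1-(r-1)c})$. Otherwise the same bound follows from $c\ge1/r$. ∎

*Proof of the lower bound for $c=1/(r-1)$ in Theorem 1.2.* Let $s=r-1$, and let $\rho$ be a large integer constant. Suppose that $K\le\varepsilon\log n$, where $\varepsilon$ is sufficiently small in terms of $\rho$.

There are $\Omega(\log n/\log\rho)$ disjoint ranges $[D,2\rho D)$ with integer $D\in[m^{1/4},m^{1/2}]$. Choose one such that, in expectation, at most $m/10$ first-round comparisons have a key difference in this range on the perfect input.

Put $\mu=1/\log^2n$ and $v_x=x\oplus\xi_x$, with independent jumps as follows. With probability $\mu$, the jump is *short* and equals $D$. With probability $\mu\rho^{-c}$, it is *long* and uniform on the integers of $[\rho D,2\rho D)$. Otherwise it is zero.

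We first bound the errors. Let $Z(u)=|\{x:v_x\le u\}|-u$. By cyclic symmetry, $\mathbb EZ(u)=0$. At most $4\rho D$ of its independent indicators are nonconstant, so $\mathbb E|Z(u)|\le\sqrt{\rho D}$. Conditioning on one jump increases this bound by at most $1$.

Marker $u$ has displacement $|Z(u)|$. Mover $x$ with key $u$ has displacement at most $2|u-x|+|Z(u-1)|+|Z(u)|$. By (4.1),
$$\mathbb E\sum_i\eta_i^c=O\bigl(m\mu D^c+m(\rho D)^{c/2}\bigr).$$
For a uniform mover $x$ and large $n$, it follows that $\mathbb E\,d(x)\le C'\mu D^c$, where $C'\ge1$ does not depend on $\rho$.

Let $\mathcal E$ be the event that $x\le m-2\rho D$ and that round 1 compares $x$ with no item whose key is in $[x+D,x+2\rho D)$. This event is independent of $\xi_x$. Partners with unchanged keys violate it with probability at most $1/10$, and other partners with probability $O(\mu K)=o(1)$. So $\Pr[\mathcal E]\ge1/2$, and
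$$\mathbb E[d(x)\mid\mathcal E,\text{short}]\le2C'D^c,\qquad \mathbb E[d(x)\mid\mathcal E,\text{long}]\le2C'(\rho D)^c.$$

On $\mathcal E$, all nonzero values of $\xi_x$ give the same answers in round 1, and hence the same comparisons in round 2. So the first bound applies to $d_2(x)$ for long jumps too.

Condition on $\mathcal E$ and a long jump. Fix everything except $\xi_x$, and apply Lemma 4.3 with $V=\{x\}$. Averaging and using Jensen's inequality,
$$\rho D\le3C'D^c\cdot\bigl(3C'(\rho D)^c\bigr)^{s-1}.$$
Since $sc=1$, this says $\rho^c\le(3C')^s$, which is false for large $\rho$. ∎

### 4.3 Positional Predictions with Sublinear Exponents

It remains to prove the lower bounds in the last two cases of Theorem 1.2 for $c<1$. Let $s=\lceil1/c\rceil\ge2$ and $k=r-s\ge1$.

We now need long jumps to be so frequent that independent jumps would displace the markers too far. We therefore make each mover land close to the place vacated by another. Changing one jump then affects two movers, and the argument has to follow both.

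**The distribution.** Since $(s-1)c<1$, we can fix $\gamma>c$ with $\zeta:=1+c-s\gamma>0$. Note that $\gamma<1$. For each *class* $\ell$ with $\ell_0\le\ell\le\frac12\log m$, put
$$M_\ell=\lceil2^{(1-\gamma)\ell}\rceil,\qquad J_\ell=\lceil2^{c\ell}\rceil,\qquad\mu_\ell=M_\ell2^{-\ell}\in[2^{-\gamma\ell},2^{1-\gamma\ell}].$$
The constant $\ell_0$ is chosen so that $\sum_\ell\mu_\ell\le1$.

Class $\ell$ has $M_\ell$ *lanes*. Independently, each mover joins at most one lane, choosing any given class-$\ell$ lane with probability $2^{-\ell}$. A class-$\ell$ mover $x$ also draws a uniform *offset* $\theta_x\in\{0,\dots,J_\ell-1\}$. Let $\sigma(x)$ be the cyclically next member of its lane. Movers without a lane have $\sigma(x)=x$ and $\theta_x=0$. Set
$$v_x=\sigma(x)\oplus\theta_{\sigma(x)}.$$

**Lemma 4.4.** $\mathbb E\sum_i\eta_i^c=O(n)$.

*Proof.* Let $p'$ be the ranking obtained by setting all offsets to zero. It leaves the markers in place and gives mover $x$ rank $2\sigma(x)-1$. In class $\ell$, the cyclic distance from $x$ to $\sigma(x)$ has mean at most $2^\ell$. By (4.1) and concavity,
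$$\mathbb E\sum_i|p'(i)-i|^c=O\Bigl(m\sum_\ell\mu_\ell2^{c\ell}\Bigr)=O(m).$$
Let $y_i$ be twice the key of item $i$, minus one. The true ranking minimizes $\sum_i|p(i)-y_i|$ over all permutations. Hence
$$\sum_i|p(i)-p'(i)|\le2\sum_i|p'(i)-y_i|=4\sum_x|(x\oplus\theta_x)-x|.$$
By (4.1), this has expectation $O(m\sum_\ell\mu_\ell J_\ell)=O(m)$. Finally, $\eta_i^c\le|p'(i)-i|^c+|p(i)-p'(i)|$. ∎

From now on, $x$ is a uniform mover. By Lemma 4.4, $\mathbb E\,d(x)\le B$ for some $B=O(K)$. Write $\Pr_\ell$ and $\mathbb E_\ell$ for conditioning on $x$ having class $\ell$. Then
$$\mathbb E_\ell\,d(x)\le B2^{\gamma\ell}.\tag{4.2}$$

**Lemma 4.5.** *For every class $\ell$, we have $\sum_{t=1}^r\mathbb E_\ell\log(1+d_t(x))\ge(1-\gamma+c)\ell-O(1)$.*

*Proof.* Condition on the set $V$ of class-$\ell$ movers, on the lanes and offsets of all other movers, and on the random bits. This fixes all keys outside $V$. On average, the lanes and offsets in $V$ have conditional entropy $m\mu_\ell\log(M_\ell J_\ell)$. We show that only $O(m\mu_\ell)$ of it remains once the keys are known.

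For $w\in V$, the mover $\sigma(w)$ is a member of $V$ among the $J_\ell$ cyclic positions ending at $v_w$. All candidates lie within distance $J_\ell$ of $\sigma(w)$. Since $\sigma$ permutes $V$, the expected total number of wrong candidates is at most $m\mu_\ell\cdot2J_\ell\mu_\ell=O(m\mu_\ell)$. This also bounds the remaining entropy of $\sigma$.

The keys and $\sigma$ determine the offsets and the partition into lanes. Naming the lanes takes at most $M_\ell\log M_\ell\le M_\ell\,\ell\le m\mu_\ell$ bits.

So the sorted order has conditional entropy at least $m\mu_\ell((1-\gamma+c)\ell-O(1))$. Apply Lemma 4.3 and divide by $m\mu_\ell$. ∎

We next find a class that receives few comparisons during the first $k+1$ rounds. Fix a small constant $\varepsilon>0$ and an integer $q\ge\max\{(B+7)/\varepsilon,2^{\ell_0}\}$. We consider only ranges $[a,b)$ with integer ends, $a\ge q$ and $a^5\le b\le n^{1/3}$. For such a range, we say that:

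- class $\ell$ is *central* if $a^2\le2^\ell\le b/a$;
- mover $w$ is *exposed* once it is compared with an item whose key lies in $[w+a,w+b)$;
- the range is $(t,\delta)$-*hidden* if, for every central $\ell$, the $\Pr_\ell$-probability that $x$ is exposed within $t$ rounds is at most $\delta$.

Every range is $(0,\varepsilon)$-hidden.

**Lemma 4.6.** *Let $[a,b)$ be $(t,\delta)$-hidden, where $\delta\ge\varepsilon$.*

*(a) For every central $\ell$, we have $\Pr_\ell[d_1(x)+\dots+d_{t+1}(x)>a^4]\le7\delta$.*

*(b) Among any $a^5$ disjoint subranges, one is $(t+1,9\delta)$-hidden. If $t=0$, then $q$ subranges suffice.*

*Proof.* We compare the input $I$ with an input $I^*$ that does not depend on the class of $x$. To form $I^*$, remove $x$ from its lane, recompute the keys of the other movers, and give $x$ the key $x\oplus a$. The distribution of $(I^*,x)$ is the same under every $\Pr_\ell$. Run the algorithm on both inputs with the same random bits.

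Fix a central $\ell$, and let $y=\sigma^{-1}(x)$ and $z=\sigma(x)$. Call the outcome *typical* for $[a,b)$ if
$$b<x\le m-b,\qquad y\le x-a,\qquad z\ge x+a,\qquad z+J_\ell<y+b.$$
The first condition fails with probability at most $2b/m\le2/a$. Each of the two cyclic gaps next to $x$ is less than $a$ with probability at most $a2^{-\ell}\le1/a$. The sum of the two gaps and $J_\ell$ has mean at most $3\cdot2^\ell$, so it reaches $b$ with probability at most $3/a$. Thus the outcome is atypical with probability at most $7/a\le\varepsilon$.

In a typical outcome, $I$ and $I^*$ differ only in the following keys.

| Mover | Key in $I$ | Key in $I^*$ | Both lie in |
|---|---|---|---|
| $x$ | $z+\theta_z$ | $x+a$ | $[x+a,x+b)$ |
| $y$ | $x+\theta_x$ | $z+\theta_z$ | $[y+a,y+b)$ |

Let $\mathcal G$ be the event that the outcome is typical and that neither $x$ nor $y$ is exposed on $I$ within $t$ rounds. Since $\sigma$ permutes the class-$\ell$ movers, $(I,y)$ has the same distribution as $(I,x)$ under $\Pr_\ell$. Hence $\Pr_\ell[\mathcal G]\ge1-3\delta$.

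On $\mathcal G$, the movers $x$ and $y$ are not compared with each other in these rounds, because that would expose $y$. By the table, every comparison in the first $t$ rounds has the same answer on $I$ and $I^*$. So the two runs make the same comparisons in the first $t+1$ rounds.

Let $P$ be the multiset of partners of $x$ in the first $t+1$ rounds on $I^*$. The smallest central class has $2^\ell<2a^2$. Applying (4.2) and Markov's inequality to that class gives
$$\Pr[|P|>a^4]\le3\delta+2B/a^2\le4\delta.$$
This probability does not depend on the class. Together with $\Pr_\ell[\mathcal G]\ge1-3\delta$, it proves (a).

For (b), let $\mathcal H(a',b')$ be the event that some member of $P$ has its $I^*$-key in $[x+a',x+b')$. Among $a^5$ disjoint subranges, one satisfies
$$\Pr[\mathcal H(a',b')]\le4\delta+1/a\le5\delta.$$
If $t=0$, then $\mathbb E|P|\le B$, so one of $q$ subranges satisfies $\Pr[\mathcal H(a',b')]\le B/q\le\delta$.

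Let $\ell$ be central for this subrange. It is then central for $[a,b)$ as well. With probability at least $1-9\delta$, the event $\mathcal G$ holds, $\mathcal H(a',b')$ fails, and the outcome is typical for $[a',b')$. In this case the $I^*$-key of $y$ lies in $[x+a',x+b')$, so $y\notin P$. Therefore $x$ has the same partners, with the same keys, on $I$ and $I^*$. So $x$ is not exposed for $[a',b')$ within $t+1$ rounds. ∎

*Proof of the remaining lower bounds in Theorem 1.2.* Choose constants $\varepsilon>0$ and $g\ge5$ such that $\delta=9^k\varepsilon$ satisfies
$$7r\delta+\frac{6r}{g-2}\le\frac\zeta2.$$
Take $q=O(K)$ as above, and larger than a sufficiently large constant. By Lemma 4.1, it suffices to rule out $G_{k-1}^{(q)}(q)<n^{1/3}$.

Suppose that this inequality holds. Starting from $[q,G_{k-1}^{(q)}(q))$, apply Lemma 4.6(b) $k$ times. After $t$ applications, we have a $(t,9^t\varepsilon)$-hidden range of the form $[a,G_{k-t}(a))$. We end with a $(k,\delta)$-hidden range $[a,a^g)$. Its largest central class satisfies $\ell\ge(g-2)\log a$.

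Put $T=a2^{\gamma\ell}$, so that $\mathbb E_\ell\,d(x)\le T$ by (4.2). Every $d\ge0$ satisfies
$$\log(1+d)\le5\log a+\mathbf 1[d>a^4]\log T+(1+d)/T.$$
For $t\le k+1$, Lemma 4.6(a) therefore gives
$$\mathbb E_\ell\log(1+d_t(x))\le6\log a+7\delta\ell+2.$$
Each of the other $s-1$ rounds contributes at most $\gamma\ell+\log a+1$, by Jensen's inequality. In total,
$$\sum_{t=1}^r\mathbb E_\ell\log(1+d_t(x))\le\bigl((s-1)\gamma+\zeta/2\bigr)\ell+2r.$$
Since $1-\gamma+c=(s-1)\gamma+\zeta$, Lemma 4.5 implies $\ell=O(1)$. This contradicts $\ell\ge\log q$. ∎

## 5 Limitations and Future Work

Theorem 1.3 omits the exponent $c=1/(r-1)$. For $r\ge3$, our results place the optimal overhead there between $\Omega(\lambda_{r-1}(n))$ and $O(\log n)$.

We count only exact comparisons. The algorithms of Section 2 run in polynomial time, but Section 3 finds its initial order by exhaustive search, and both treatments of dirty comparisons read the whole tournament. All our algorithms are randomized, and the deterministic trade-off remains open.

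Our upper bounds do not cover the one-sided error. The concatenation of two sorted lists has one-sided error zero, and merging with $O(n)$ expected comparisons needs $\Omega(\log\log n)$ rounds (Geréb-Graus and Krizanc, 1992). That measure therefore has a different trade-off, which we have not determined.
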